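# The value function of the hybrid optimal control problem with impacts: continuity and uniqueness under nondegenerate grazing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the discounted optimal control, up to the reach time to a target set, of a mechanical system with one frictionless unilateral constraint and restitution coefficient $\rho\in[0,1]$. The data are locally Lipschitz, the controls are relaxed, impacts carry no cost, and the system may be underactuated. This hybrid system has neither transversality nor a dwell time, and one control can produce several trajectories.

Let $a_-$ and $a_+$ be the least and greatest normal accelerations available at a grazing state. Suppose that at every such state either $a_->0$, or $a_-<0$ and $a_+\ne\rho^2a_-$. We prove that the value function is continuous everywhere if it is continuous at the boundary points of the target set. It is then the unique bounded continuous viscosity solution of a quasi-variational inequality with a Neumann condition on the grazing set.

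For $0<\rho<1$, every excluded pair $(a_-,a_+)$ occurs in a Lipschitz system whose value function is discontinuous and whose inequality has no bounded continuous solution.

## 1. Introduction

In a hybrid control system a controlled differential equation is interrupted by jumps of the state. The standard example is a mechanical system with impacts, such as a bouncing ball, a billiard or a manipulator striking a surface.

In [6], Branicky, Borkar and Mitter formulated a general model of hybrid control and derived a quasi-variational inequality (QVI) for its value function. In [11], Dharmatti and Ramaswamy proved that this function is continuous and is the unique viscosity solution of the QVI. Unbounded costs were treated in [5]. In [12], Ho, O and Hwang added a target set with a terminal cost, and deduced continuity everywhere from continuity on the boundary of the target, as in the classical theory [4, Chapter IV].

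These results rest on two assumptions: every vector field crosses the jump set transversally, and jumps end at a positive distance from that set. Both fail for impacts as soon as the wall can be reached with zero normal velocity. A trajectory may graze the wall, slide on it, or come to rest after infinitely many impacts (Zeno behaviour). It may also leave rest through infinitely many growing bounces. This is called reverse chatter, and is studied in [14] for systems with friction.

The proofs in [11, 12] compare two trajectories driven by the same control. No such comparison is possible here. By examples of Bressan [7], Schatzman [16] and Ballard [3], even a smooth force can produce two motions from one initial state. Analytic data restore uniqueness [3], but measurable controls lie outside that class.

In [9], Clark and Oprea exhibited a bouncing ball for which a Zeno trajectory is advantageous, and called for a general framework that includes such trajectories. In [2], Altın and Sanfelice studied the regularity of optimal costs through reachable sets, including a ball under constant gravity that is controlled at its impacts. Hamilton–Jacobi equations have been studied for dry friction [18] and for control of the acceleration under state constraints [1], where the state does not jump. We know of no earlier uniqueness theorem for the Hamilton–Jacobi equation of an impact system that covers grazing, sliding and accumulating impacts.

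In this paper we prove such a theorem, together with continuity of the value function. We treat one frictionless constraint, locally Lipschitz data, relaxed controls and cost-free impacts, and we assume continuity at the boundary of the target, which may be empty. Transversality is replaced by a condition on the extreme normal accelerations at each grazing state:
$$a_->0,\qquad\text{or}\qquad a_-<0\ \text{ and }\ a_+\neq\rho^2a_- .$$
When $a_+<0$, the equality $a_+=\rho^2a_-$ is the threshold at which the controller can just replace the energy lost in a bounce. Above the threshold, reverse chatter cannot be discarded, because the unique solution of the QVI is the value function that admits it.

For $0<\rho<1$ we show that no excluded pair $(a_-,a_+)$ can be allowed for Lipschitz data. When the condition fails but the control acts on the normal acceleration, we obtain a weaker result for problems without a target. For all but countably many actuator strengths, the value function is continuous almost everywhere and the QVI has at most one bounded continuous solution.

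The main step is to follow a given trajectory from a neighbouring initial point with a different control. We reserve a small fraction of the control for corrections, in the spirit of the constructions used for state constraints since [17]. The difficulty is that every correction also disturbs the other coordinates, and that there may be infinitely many impacts. We therefore rebuild the flights between impacts, inserting two short pauses in each, so that the total correction does not depend on the number of impacts.

The rest of the paper is arranged in the following way. Section 2 gives the model and the assumptions. Section 3 contains the tracking construction and the continuity theorem. Section 4 derives the QVI from the dynamic programming principle. Section 5 proves comparison and uniqueness, and Section 6 gives the counterexamples.

## 2. Mathematical preliminaries

The state is $z=(x,y,w)\in X=\mathbb R^m\times[0,\infty)\times\mathbb R$. Here $y$ is the gap to the wall, $w$ is the normal velocity, and $x$ collects the coordinates that do not jump. Put $\omega(w)=\max\{w,-\rho w\}$. The autonomous jump set, the grazing set and the transition map are
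$$A=\{y=0,\ w<0\},\qquad G=\{y=w=0\},\qquad g(z)=\begin{cases}(x,0,\omega(w)),&y=0,\\ z,&y>0.\end{cases}$$

Let $U$ be the set of probability measures on a compact metric space $U_0$. Functions on $U_0$ are extended to $U$ by integration, so they are affine in $u$. A control is a measurable function with values in $U$. If the sets of velocities and running costs are convex, ordinary controls give the same problem.

A *trajectory* with control $u(\cdot)$ is a function $z(\cdot)$ with values in $X$ such that $x,y$ are locally Lipschitz,
$$\dot x=F(z,u),\qquad \dot y=w,\qquad w(t)=w(0)+\int_0^t a(z,u)\,ds+\mu([0,t)) \tag{2.1}$$
for a locally finite measure $\mu\ge0$ carried by $\{t:y(t)=0\}$, and
$$t\mapsto\omega(w(t))\ \text{ is continuous.} \tag{2.2}$$
Trajectories are left continuous, and (2.2) is Newton's impact law $z(t^+)=g(z(t))$. We write $f=(F,w,a)$, and regard the control as part of the trajectory.

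Given a target set $\Gamma$, the reach time is $t_\Gamma=\inf\{t\ge0:z(t)\in\Gamma\}$. The cost and the value function are
$$J(z)=\int_0^{t_\Gamma}e^{-\lambda t}K(z,u)\,dt+e^{-\lambda t_\Gamma}h(z(t_\Gamma)),\qquad V(z_0)=\inf_{z(0)=z_0}J(z). \tag{2.3}$$
Here $\lambda>0$, and the terminal term is zero if $t_\Gamma=\infty$. The infimum is over all controls and all their trajectories on $[0,\infty)$.

For $z\in G$ let $a_-(z)=\min_u a(z,u)$ and $a_+(z)=\max_u a(z,u)$. We use the following assumptions.

$(A_1)$ $F,a,K$ are continuous on $\mathbb R^{m+2}\times U_0$ and locally Lipschitz in $z$, uniformly in $u$. The function $K$ is bounded.

$(A_2)$ The state space $\Omega\subset X$ is closed, and trajectories starting in $\Omega$ stay in $\Omega$. Those starting in a bounded subset of $\Omega$ are uniformly bounded on bounded time intervals.

$(A_3)$ $\Gamma\subset\Omega$ is closed, possibly empty, and $h$ is bounded and continuous on $\Gamma$. A point $z\in\Omega$ lies in $\Gamma$ if and only if $g(z)$ does, and then $h(z)=h(g(z))$.

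$(A_4)$ (nondegenerate grazing) Every point of $\Omega\cap G$ is of one of three types:
$$\text{(I) } a_->0;\qquad \text{(II) } a_-<0,\ a_+<\rho^2a_-;\qquad \text{(III) } a_-<0,\ a_+>\rho^2a_- .$$

Under $(A_4)$ the type is constant on each connected component of $\Omega\cap G$. If $F$ and $a$ are globally Lipschitz, one can take $\Omega=X$.

*Remark 1.* The set $\Omega$ accommodates curved walls. A mechanical system with a smooth regular constraint $\phi(q)\ge0$ has the form $\dot q=v$, $dv=P(q,v,u)\,dt+n(q)\,d\mu$, where $\nabla\phi\cdot n=1$ near the wall. Put
$$y=\phi(q),\qquad w=\nabla\phi(q)\cdot v,\qquad x=(q,\ v-w\,n(q)).$$
This gives (2.1) with $a=\nabla\phi\cdot P+D^2\phi(v,v)$. The equations extend to $X$ on reading $v$ as $x_2+w\,n(x_1)$. They preserve the relations $y=\phi(q)$ and $w=\nabla\phi\cdot v$, which define $\Omega$.

*Remark 2.* Assumption $(A_4)$ holds whenever $a_-<0<a_+$. It holds for an elastic billiard in a smooth convex table, driven by a force $|u|\le\sigma$, for every $\sigma>0$. For a ball under unit gravity with thrust $|u|\le\sigma$, it holds unless $\sigma=(1-\rho^2)/(1+\rho^2)$.

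For $\varepsilon\ge0$, an *$\varepsilon$-trajectory* is defined by replacing $\omega(w)$ with $\max\{\omega(w),\varepsilon\}$ in (2.2). Existence and compactness results like the next lemma are well known in impact mechanics (see [15, 16]). We include a proof of the form we need.

**Lemma 1:** Assume $(A_1)$.

1) Along an $\varepsilon$-trajectory, $\max\{\omega(w),\varepsilon\}$ changes over any interval by at most $\int|a|$, and $|w(t)|\le\max\{|w(0)|,\varepsilon\}+\int_0^t|a|$. Zeros of $y$ with $\omega(w)>\varepsilon$ are isolated. Almost everywhere on $\{y=0\}$ we have $w=0$ and $a\le0$.

2) Let $z_n$ be uniformly bounded $\varepsilon_n$-trajectories on $[0,T]$, with $\varepsilon_n\to0$. A subsequence *converges* to a trajectory $z$, meaning that $z_n(0)\to z(0)$ and $(x_n,y_n)\to(x,y)$ uniformly. If all $z_n$ have the same control, then $z$ has that control.

3) Whenever such a sequence converges, $w_n(t)\to w(t)$ at the interior continuity points of $w$. Moreover,
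$$t_n\to t,\quad z_n(t_n)\to z'\quad\Longrightarrow\quad g(z')=g(z(t)). \tag{2.4}$$

4) Under $(A_2)$, every control has a trajectory on $[0,\infty)$ from every point of $\Omega$.

**(Proof)** 1) At a zero of $y$ in the open set $\{\omega(w)>\varepsilon\}$, the one-sided derivatives of $y$ are nonzero. Such a zero is therefore isolated. Between zeros $\dot w=a$, and outside that open set the maximum equals $\varepsilon$. This gives the first bound. The second follows from $w\le\omega(w)$ and $\mu\ge0$. Almost everywhere on $\{y=0\}$ we have $w=\dot y=0$, and hence $0=\dot w\ge a$.

2) The measures $\mu_n$ have bounded mass on $[0,T)$. Pass to a subsequence along which the initial points converge, the measures and controls converge weakly, and $(x_n,y_n)$ converges uniformly. By Helly's theorem we may also assume that $w_n$ converges, outside a countable set, to a left continuous function $w$. Equations (2.1) and the identity $\int y_n\,d\mu_n=0$ pass to the limit. So does (2.2), because the functions $\max\{\omega(w_n),\varepsilon_n\}$ are uniformly Lipschitz.

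3) The functions $y_n+Ct^2$ are convex, which gives the convergence of $w_n$. The functions $y_nw_n$ and $\max\{\omega(w_n),\varepsilon_n\}$ are uniformly Lipschitz, so they converge uniformly to $yw$ and $\omega(w)$. The quantities $x,y,yw,\omega(w)$ determine $g(z)$, and (2.4) follows.

4) Solve $\dot z=f(z,u)$, restarting at each contact with velocity $\max\{\omega(w),\varepsilon\}$. On a bounded set the restarts are at least $c\varepsilon$ apart. Parts 1) and 2) give local existence as $\varepsilon\to0$, and $(A_2)$ allows continuation. □

In particular $g(\Omega)\subset\Omega$. By (2.4), a finite reach time is attained, and $W(z(t))$ is continuous in $t$ whenever $W$ is continuous and $W=W\circ g$.

The integral $\int_0^tK$ can be appended to $x$ as an extra coordinate. Whenever we construct convergent trajectories, we may therefore assume that their accumulated running costs, discounted or not, converge uniformly.

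If $\gamma(t)>0$ is Lipschitz, then $Q=\omega(w)^2+2\gamma y$ is locally Lipschitz along a trajectory. Almost everywhere,
$$\dot Q=2\dot\gamma y+\begin{cases}2w(a+\gamma),&w>0,\\ 2w(\rho^2a+\gamma),&w\le0.\end{cases} \tag{2.5}$$

We call a trajectory *tame* if all but countably many times have a neighbourhood on which either $y>0$, or $y=0$ and $a(z,u)\le-c$ almost everywhere for some $c>0$. Finally, we put
$$\Psi_W(z,t)=\int_0^te^{-\lambda s}K(z,u)\,ds+e^{-\lambda t}W(z(t)).$$

## 3. Continuity of the value function

We begin at a grazing point of type (III), where trajectories need not be unique.

**Theorem 1:** Assume $(A_1)$, and let $z_0=(x_0,0,0)$ be of type (III). There exist $T_0,C>0$ with the following property. Let $z$ be a trajectory on $[0,T]$, with $0<T\le T_0$, $z(0)=z_0$ and $y(T)=0$. Let $0<\kappa<1$, and let $\tilde z_0\in X$ satisfy
$$|\tilde x_0-x_0|+\sqrt{\tilde y_0}+|\tilde w_0|\le\kappa T .$$
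Then there is a tame trajectory $\tilde z$ from $\tilde z_0$ with $|\tilde x-x|+|\tilde y-y|\le C\kappa T$ on $[0,T]$.

**(Proof)** If $\rho>0$, condition (III) allows us to choose constants with
$$0<b<B<-a_-<M,\qquad -b<a_+,\qquad R:=\frac{B}{\sqrt{Mb}}>\frac1\rho . \tag{3.1}$$
Indeed, take $\max\{-a_+,0\}<b<-\rho^2a_-$, and then take $B$ and $M$ close to $-a_-$. If $\rho=0$, then $a_+>0$, and we take $0=b<B<-a_-<M$. In both cases
$$I:=[-B,-b]\subset(a_-,a_+).$$

We first prove two lemmas about *scalar trajectories*. These are pairs $(y,w)$ satisfying (2.1) and (2.2) with a given function $\alpha(t)$ in place of $a$.

A *flight* is a function $Y\in C^{1,1}[0,\tau]$ that vanishes at both ends and is positive between them. Its launch and landing speeds are $v=\dot Y(0)$ and $v'=-\dot Y(\tau)$. To *insert a pause* is to interrupt the acceleration $\ddot Y$, apply a constant acceleration for some time, and then resume $\ddot Y$ where it was interrupted.

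**Lemma 2:** Assume (3.1). Let $Y$ be a flight with $\ddot Y\ge-M$, and let $\Delta,\Delta'>0$ satisfy $R^{-1}\le\Delta'/\Delta\le R$. By inserting two pauses with accelerations in $I$, one can obtain a flight with launch speed $v+\Delta$ and landing speed $v'+\Delta'$. The pauses last at most $(\Delta+\Delta')/b$ in total. Outside them, the height and velocity differ from the corresponding values of $Y,\dot Y$ by at most $C(\Delta+\Delta')$, where $C$ depends only on $b$ and on bounds for $\tau,|\dot Y|,\Delta,\Delta'$.

**(Proof of lemma)** Take $t_1\le t_2$ in $[0,\tau]$ and $b_1,b_2\in[b,B]$. Pause at $t_1$ for a time $\Delta/b_1$ with acceleration $-b_1$. Pause at $t_2$ for a time $\Delta'/b_2$ with acceleration $-b_2$. In the time variable of $Y$, we want the new height to be
$$Y+\Delta t\ \text{ on }[0,t_1],\qquad Y+\text{const}\ \text{ on }[t_1,t_2],\qquad Y+\Delta'(\tau-t)\ \text{ on }[t_2,\tau].$$
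Computed from the left and from the right, the constant is respectively
$$h_1=\Delta\Big(t_1+\frac{\dot Y(t_1)}{b_1}\Big)+\frac{\Delta^2}{2b_1},\qquad h_2=\Delta'\Big(\tau-t_2-\frac{\dot Y(t_2)}{b_2}\Big)+\frac{\Delta'^2}{2b_2}.$$
We restrict the parameters to the connected set where $t_1=0$ or $t_2=\tau$. On this set at least one of $h_1,h_2$ is positive.

Let $S=\max_t\,(t+\dot Y(t)/b)\ge0$. Since $\dot Y\le b(S-t)$, we have $\max Y\le bS^2/2$. On the other hand, $Y(\tau-s)\ge v's-Ms^2/2$. Taking $s=\tau$ gives $v'/M\le\tau/2$, and taking $s=v'/M$ gives $\max Y\ge v'^2/(2M)$. Hence $v'\le SB/R$.

Choose $t_1$ where $S$ is attained, together with $b_1=b$, $t_2=\tau$ and $b_2=B$. Then
$$h_2=\frac{\Delta'v'}B+\frac{\Delta'^2}{2B}\le\Delta S+\frac{B\Delta^2}{2Mb}\le h_1 .$$
Reversing time gives parameters with $t_1=0$ and $h_1\le h_2$. So $h_1=h_2>0$ for some parameters.

The new height is then positive in the interior, because it is concave on the pauses and exceeds $Y$ elsewhere. The estimates follow from the formulas above. □

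**Lemma 3:** Let $(y,w)$ be a scalar trajectory on $[0,T]$, with $T\le1$, $y(0)=w(0)=y(T)=0$ and $-M\le\alpha\le M'$. Let $0<\kappa<1$ and $\sqrt{\tilde y_0}+|\tilde w_0|\le\kappa T$. Then there exist

- a tame scalar trajectory $(\tilde y,\tilde w)$ from $(\tilde y_0,\tilde w_0)$, defined on an interval $[0,\tilde T]$;
- a continuous piecewise linear clock $s$ from $[0,\tilde T]$ onto $[0,T]$, with slopes $0$ and $1$;
- a measurable set $E\subset\{\dot s=1\}$,

such that
$$\big|[0,\tilde T]\setminus E\big|\le C\kappa T,\qquad |\tilde y-y\circ s|+|\tilde w-w\circ s|\le C\kappa T\ \text{ on }E, \tag{3.2}$$
and the new acceleration has the form
$$\tilde\alpha=(1-\beta)\,\alpha\circ s+\beta c,\qquad c(t)\in I,\qquad \beta=\kappa\text{ on }E,\quad\beta=1\text{ off }E. \tag{3.3}$$
The constant $C$ depends only on $\rho,b,B,M,M'$.

**(Proof of lemma)** Each component of $\{y>0\}$ is a flight, and its speeds and duration satisfy $v+v'\le M\tau$. Keep finitely many flights, so that the discarded ones have total duration at most $\kappa T$. Group the kept flights into maximal chains in which consecutive flights share an endpoint. Suppose first that $\rho>0$.

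*The chains.* Let a chain have flights $k=1,\dots,n$ with durations $\tau_k$, so that $v_{k+1}=\rho v_k'$. With time measured from its launch, replace the $k$th flight by
$$Y_k=(1-\kappa)y+\tfrac12\kappa b\,t(\tau_k-t).$$
Its acceleration is $(1-\kappa)\alpha-\kappa b\ge-M$. For constants $N>0$ and $0<\eta<1$, put
$$D_k=N\kappa\sum_{j=1}^n\eta^{|j-k|}\tau_j\quad(1\le k\le n+1),$$
$$\Delta_k=D_k-\frac{\kappa b\tau_k}2,\qquad\Delta_k'=\frac{D_{k+1}}\rho-\frac{\kappa b\tau_k}2 .$$
We have $\eta\le D_{k+1}/D_k\le1/\eta$ and $\kappa\tau_k\le D_k/N$. Thus $\Delta_k'/\Delta_k\to1/\rho\in(R^{-1},R)$ as $\eta\to1$ and $N\to\infty$, uniformly over all chains.

Fix $\eta$ and $N$ so that Lemma 2 applies to each $Y_k$. The resulting flight has launch and landing speeds
$$(1-\kappa)v_k+D_k,\qquad (1-\kappa)v_k'+D_{k+1}/\rho .$$
The new flights therefore obey the impact law exactly. Also $\sum D_k\le C\kappa\sum\tau_k$, so the pauses in all chains last at most $C\kappa T$ in total.

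*The ends of the chains.* Using acceleration $-B$ while rising and $-b$ while falling multiplies the launch speed by $\rho\sqrt{b/B}<1$ at each bounce. This brings any state to rest in time at most $C(\sqrt y+|w|)$.

The opposite choice multiplies the launch speed by $\Lambda=\rho\sqrt{B/b}>1$. Place the flights with launch speeds $\dots,\Lambda^{-2}v,\Lambda^{-1}v$ end to end. They lead from rest to any prescribed launch speed $v>0$ in time at most $Cv$.

Insert a piece of the first kind at time zero and after every chain that ends before $T$. Insert a piece of the second kind before every chain.

If a chain has $v_1>0$, it is immediately preceded by a discarded flight, whose duration is at least $v_1/M$. If it ends before $T$ with $v_n'>0$, it is immediately followed by a discarded flight, whose duration is at least $\rho v_n'/M$. Hence the inserted pieces also last at most $C\kappa T$ in total.

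*The remaining times.* Outside the chains, let the new trajectory rest while the clock runs. Use acceleration $-B$ during discarded flights, and $(1-\kappa)\alpha-\kappa B$ where $y=0$. By Lemma 1 these accelerations are at most $-\kappa B$ almost everywhere. Resting is therefore admissible, and the whole trajectory is tame.

Stop the clock during all pauses and inserted pieces. Let $E$ consist of the remaining times, less the discarded flights and a null set. Then (3.3) holds. Estimate (3.2) follows from Lemma 2 and the bound $y+|w|\le CT$.

If $\rho=0$, every flight of $y$ has launch speed zero and ends at rest. Use $Y_k=(1-\kappa)y$ without pauses. The only inserted piece is the initial one, which applies acceleration $-B$ until rest. The remaining times are treated as before. □

We return to the theorem. Let $u_\pm$ attain $a_\pm$ at $z_0$. Choose $\delta,M'>0$ and a ball around $z_0$ on which
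$$a(\cdot,u_-)\le-B-\delta,\qquad a(\cdot,u_+)\ge-b+\delta,\qquad -M\le a\le M' .$$
All curves below stay within $CT$ of $z_0$, and so inside this ball if $T_0$ is small. Constants are independent of $\kappa$ and $T$.

Apply Lemma 3 with $\alpha=a(z,u)$, and consider the control
$$\tilde u=(1-\beta)\,u\circ s+\beta\big((1-\vartheta)u_-+\vartheta u_+\big).$$
Let $\vartheta(t,\tilde x)\in[0,1]$ minimize $|a((\tilde x,\tilde y(t),\tilde w(t)),\tilde u)-\tilde\alpha(t)|$. This is the solution of a linear equation, projected onto $[0,1]$. For fixed $\kappa$ it is measurable in $t$ and Lipschitz in $\tilde x$. We can therefore solve
$$\dot{\tilde x}=F(\tilde z,\tilde u),\qquad \tilde x(0)=\tilde x_0,\qquad \tilde z=(\tilde x,\tilde y,\tilde w).$$

Put $d=|\tilde x-x\circ s|$. Then $\dot d\le Cd+C\kappa$ on $E$, and $\dot d\le C$ off $E$. By (3.2) and Gronwall's inequality, $d\le C\kappa T$.

By (3.3), the equation $a(\tilde z,\tilde u)=\tilde\alpha$ reads
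$$a\big(\tilde z,(1-\vartheta)u_-+\vartheta u_+\big)=c+\frac{1-\beta}\beta\big(a(z\circ s,u\circ s)-a(\tilde z,u\circ s)\big).$$
The last term vanishes off $E$, and its absolute value is at most $CT$ on $E$. If $CT_0\le\delta$, the equation has a solution $\vartheta\in[0,1]$, and so it holds for our choice of $\vartheta$.

Thus $\tilde z$ is a tame trajectory with control $\tilde u$. The stated estimate follows because $x,y,\tilde x,\tilde y$ are uniformly Lipschitz, $|s(t)-t|\le C\kappa T$, and every time lies within $C\kappa T$ of $E\cup\{0\}$. □

**Theorem 2:** Assume $(A_1)$, $(A_2)$ and $(A_4)$. Let $z$ be a trajectory in $\Omega$ on $[0,\infty)$, and let $z_n^0\to z(0)$ in $\Omega$. For every $T>0$ there are tame trajectories from $z_n^0$ that converge to $z$ on $[0,T]$.

**(Proof)** We first prove this on a short interval $[0,\delta]$, where $\delta$ depends only on $z$. Put $z_0=z(0)$. In Cases 1–3 we take any trajectories from $z_n^0$ with the control of $z$. By Lemma 1, they converge to $z$ provided that $z$ is the only trajectory from $z_0$ with this control.

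Case 1: $z_0\notin A\cup G$. Trajectories starting near $z_0$ have $y>0$ on $(0,\delta]$ and solve $\dot z=f(z,u)$. They are unique and tame.

Case 2: $z_0$ is of type (I). Near $z_0$ the function $y(t)$ is strictly convex and nonnegative, so it has at most one zero. This gives tameness. A trajectory from $z_0$ has its zero at time $0$, so it solves $\dot z=f(z,u)$ and is unique.

Case 3: $z_0$ is of type (II). Choose a constant $\gamma$ with $-\rho^2a_-<\gamma<-a_+$. By (2.5), $Q$ is nonincreasing near $z_0$. A trajectory from $z_0$ therefore stays in $G$, where it solves a Lipschitz equation, and is unique. A nearby trajectory has isolated contacts while $Q>0$, and afterwards stays in $G$ with $a\le-\gamma$. Hence it is tame.

Case 4: $z_0$ is of type (III). If $y$ has a zero in $(0,T_0]$, apply Theorem 1 with a suitable sequence $\kappa_n\to0$. Otherwise, keep $z$ on a short interval $[0,\delta]$ and then switch to $u_-$. The modified trajectory lands by time $C\delta\le T_0$, and we apply Theorem 1 to it.

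Case 5: $z_0\in A$. With any control, trajectories from $z_n^0$ hit the wall after a time $o(1)$. They are moved to points that converge to $g(z_0)$, and one of the previous cases applies there.

Now let $t^*$ be the supremum of the times $T$ for which the conclusion holds, and suppose that $t^*<\infty$. Apply Lemma 1, part 3), at continuity points of $w$ increasing to $t^*$. A diagonal argument gives tame trajectories $z_n$ on $[0,t_n]$, with $t_n\to t^*$, such that
$$\sup_{[0,t_n]}\big(|x_n-x|+|y_n-y|\big)\to0,\qquad z_n(t_n)\to z(t^*).$$
Continue them by the local result for $z(t^*+\cdot)$. Since $x$ and $y$ are locally Lipschitz, the time shifts $t^*-t_n\to0$ do not affect convergence. The conclusion then holds beyond $t^*$, which is a contradiction. □

**Theorem 3:** Assume $(A_1)$–$(A_3)$. Then $V$ is bounded, and the following statements hold.

1) If $V$ is lower semicontinuous at each point of $\partial\Gamma$, it is lower semicontinuous on $\Omega$.

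2) If $(A_4)$ holds and $V$ is upper semicontinuous at each point of $\partial\Gamma$, it is upper semicontinuous on $\Omega$.

Thus, under $(A_1)$–$(A_4)$, continuity at the points of $\partial\Gamma$ implies continuity on $\Omega$. In particular, $V$ is then continuous if $\Gamma=\emptyset$.

**(Proof)** Clearly $|V|\le\|K\|_\infty/\lambda+\|h\|_\infty$, and $V=h$ on $\Gamma$. Let $z_n\to z$ on $[0,T]$, and put
$$\theta=T\wedge t_\Gamma(z),\qquad\theta_n=\theta\wedge t_\Gamma(z_n).$$
If a subsequence of $\theta_n$ tended to $\theta'<\theta$, then (2.4) and $(A_3)$ would give $z(\theta')\in\Gamma$. Hence $\theta_n\to\theta$.

If $\theta=t_\Gamma(z)$, every limit point of $z_n(\theta_n)$ lies in $\Gamma$ and has terminal cost $h(z(\theta))$. Otherwise $\theta=T$. Consequently, for any bounded function $W$ that equals $h$ on $\Gamma$ and is upper semicontinuous at the points of $\Gamma$,
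$$\limsup_n\Psi_W(z_n,\theta_n)\le\Psi_W(z,\theta)+2\|W\|_\infty e^{-\lambda T}. \tag{3.4}$$
The corresponding lower bound for the lower limit holds when $W$ is lower semicontinuous at these points.

We use the dynamic programming inequalities (4.1), which are proved in the next section. Let $z_n^0\to z_0$.

For 1), take trajectories $z_n$ from $z_n^0$ with $J(z_n)\le V(z_n^0)+1/n$. Any subsequence has a further subsequence converging on $[0,T]$ to some $z$. Along it,
$$\liminf V(z_n^0)\ge\liminf\Psi_V(z_n,\theta_n)\ge V(z_0)-2\|V\|_\infty e^{-\lambda T}.$$

For 2), take any trajectory $z$ from $z_0$, and let $z_n$ be given by Theorem 2. Then
$$\limsup V(z_n^0)\le\limsup\Psi_V(z_n,\theta_n)\le J(z)+2\|V\|_\infty e^{-\lambda T}.$$

Let $T\to\infty$, and in 2) take the infimum over $z$. □

## 4. Dynamic programming principle and Hamilton–Jacobi variational inequality

**Theorem 4:** Assume $(A_1)$–$(A_3)$. Then $V=V\circ g$. For every trajectory $z$ in $\Omega$ and every finite $\theta\le t_\Gamma$,
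$$V(z(0))\le\Psi_V(z,\theta)\le J(z). \tag{4.1}$$
In particular, $V(z_0)=\inf_{z(0)=z_0}\Psi_V(z,T\wedge t_\Gamma)$ for every $T\ge0$.

**(Proof)** The trajectories from $z_0$ and from $g(z_0)$ are the same for $t>0$. Together with $(A_3)$, this gives $V=V\circ g$.

The restriction of $z$ to $[0,\theta]$ can be continued by any trajectory from $z(\theta)$. Taking the infimum over these continuations gives the first inequality. The second holds because $z(\theta+\cdot)$ is one of them. □

The Hamiltonian is
$$H(z,p)=\max_{u\in U}\{-f(z,u)\cdot p-K(z,u)\}.$$
On $G$ the jump condition $V=V\circ g$ carries no information. Formally, dividing it by $w$ and letting $w\uparrow0$ gives $\partial_wV=0$. This leads to the QVI
$$\begin{cases}\lambda W+H(z,DW)=0&\text{in }\Omega\setminus(A\cup G\cup\Gamma),\\ W-W\circ g=0&\text{on }\Omega\cap A,\\ -\partial_wW=0&\text{on }(\Omega\cap G)\setminus\Gamma,\\ W-h=0&\text{on }\Gamma.\end{cases} \tag{4.2}$$
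We read the Neumann condition in the viscosity sense of [13], although $G$ has codimension two in $X$.

**Definition.** Let $W$ be bounded and continuous on $\Omega$, with $W=W\circ g$ on $\Omega$ and $W=h$ on $\Gamma$. Consider $\psi\in C^1(\mathbb R^{m+2})$ and $z\in\Omega\setminus(A\cup\Gamma)$.

The function $W$ is a *subsolution* if, whenever $W-\psi$ has a local maximum relative to $\Omega$ at $z$,
$$\lambda W(z)+H(z,D\psi(z))\le0,\qquad\text{or}\qquad z\in G\ \text{ and }\ \partial_w\psi(z)\ge0 .$$
It is a *supersolution* if the same holds at local minima with both inequalities reversed. It is a *solution* if it is both.

**Theorem 5:** Assume $(A_1)$–$(A_3)$. If $V$ is continuous, it is a solution of (4.2).

**(Proof)** Let $z_0\in\Omega\setminus(A\cup\Gamma)$ and $\psi(z_0)=V(z_0)$. By Lemma 1, all trajectories from $z_0$ satisfy $|z(t)-z_0|\le Ct$ for small $t$. Hence, uniformly over these trajectories,
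$$\Psi_\psi(z,t)-V(z_0)=\int_0^t\big[K+f\cdot D\psi-\lambda V\big](z_0,u(s))\,ds+\partial_w\psi(z_0)\,\mu([0,t))+o(t).$$
The term with $\mu$ vanishes for small $t$ unless $z_0\in G$.

At a local maximum of $V-\psi$, the left side is nonnegative by (4.1). If $z_0\notin G$ or $\partial_w\psi(z_0)<0$, the term with $\mu$ is nonpositive. Constant controls then give $\lambda V+H\le0$.

At a local minimum, choose $z$ with $J(z)\le V(z_0)+t^2$. By (4.1) the left side is at most $t^2$. If $z_0\notin G$ or $\partial_w\psi(z_0)>0$, the term with $\mu$ is nonnegative, and we obtain $\lambda V+H\ge0$. □

## 5. Uniqueness

We compare subsolutions and supersolutions by placing the value function between them.

**Theorem 6:** Assume $(A_1)$–$(A_3)$.

1) Every supersolution $W$ of (4.2) satisfies $W\ge V$.

2) If $(A_4)$ holds, every subsolution $W$ satisfies $W\le V$.

Consequently, under $(A_1)$–$(A_4)$, problem (4.2) has a solution if and only if $V$ is continuous at each point of $\partial\Gamma$. In that case $V$ is the only solution.

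**(Proof)** We use the weak decrease theorem [10, Chapter 4, Theorem 6.1] in the following form.

*Let $\Phi$ be a bounded upper semicontinuous set-valued map on a Euclidean space, with nonempty compact convex values. Let $\varphi$ be lower semicontinuous with values in $(-\infty,\infty]$, and let $\mathcal O$ be open. Suppose that $\min_{v\in\Phi(p)}\zeta\cdot v\le0$ for every $p\in\mathcal O$ and every proximal subgradient $\zeta$ of $\varphi$ at $p$. Then, from each $p_0\in\mathcal O$ with $\varphi(p_0)<\infty$, some solution of $p'\in\Phi(p)$ satisfies $\varphi(p)\le\varphi(p_0)$ until it leaves $\mathcal O$.*

**Lemma 4:** Assume $(A_1)$–$(A_3)$, and let $z_0\in\Omega$.

1) If $W$ is a supersolution, some trajectory from $z_0$ satisfies $\Psi_W(z,t)\le W(z_0)$ for all finite $t\le t_\Gamma$.

2) If $W$ is a subsolution, every piecewise constant control has a trajectory from $z_0$ that satisfies $\Psi_W(z,t)\ge W(z_0)$ for all finite $t\le t_\Gamma$.

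**(Proof of lemma)** For a constant control $u$, part 2) is part 1) applied to $-W,-K,-h$ and the control set $\{u\}$. Concatenation gives the piecewise constant case.

It suffices to prove 1) on a short time interval. Indeed, $\Psi_W$ is continuous along trajectories, so a maximal trajectory satisfying the inequality must then reach $\Gamma$ or exist for all time. Replacing $z_0$ by $g(z_0)$, we may assume $z_0\notin A\cup\Gamma$. Fix an open ball $\mathcal N$ around $z_0$ that misses $\Gamma$.

For $\varepsilon>0$, let $W_\varepsilon(z)$ be the minimum of $W(z')$ over the points $z'\in\Omega$ such that

- $z'=z$, or
- $z'\in A$, $w'\ge-\varepsilon$, and $z$ lies on the segment $[z',g(z')]$.

Put $W_\varepsilon(z)=\infty$ if there is no such point. Then $W_\varepsilon$ is lower semicontinuous, and $W_\varepsilon\le W$ on $\Omega$. Each finite value $W_\varepsilon(z)$ is a value of $W$ at distance at most $2\varepsilon$ from $z$.

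For $p=(t,\ell,z)$ put
$$\varphi(p)=\ell+e^{-\lambda t}W_\varepsilon(z),\qquad\Phi(p)=\{(1,e^{-\lambda t}K(z,u),f(z,u)):u\in U\}.$$
On the closed set $\{y=0,\ |w|\le\varepsilon\}$, enlarge $\Phi$ to its convex hull with $(0,0,\mathbf e_w)$, where $\mathbf e_w$ is the unit vector in the $w$ direction. Let
$$A_\varepsilon=\{y=0,\ w\le-\varepsilon\},\qquad\mathcal O=\{|t|<1,\ z\in\mathcal N\setminus A_\varepsilon\}.$$
A cutoff away from $\mathcal O$ makes $\Phi$ bounded.

We check the hypothesis of the weak decrease theorem. Let $\zeta$ be a proximal subgradient of $W_\varepsilon$ at $z\in\mathcal N\setminus A_\varepsilon$, and let $z'$ attain the minimum that defines $W_\varepsilon(z)$.

Suppose that $z'\in A$ and $z\ne g(z')$. Then $W_\varepsilon(z+s\mathbf e_w)\le W_\varepsilon(z)$ for small $s>0$. So $\zeta_w\le0$, and the direction $(0,0,\mathbf e_w)$ is suitable.

Otherwise $z\in\Omega\setminus A$ and $W_\varepsilon(z)=W(z)$. A smooth function touching $W_\varepsilon$ from below at $z$ then touches $W$ as well. The supersolution property provides a suitable direction.

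Follow a solution given by the theorem from $(0,0,z_0)$. When it reaches a point $z\in A_\varepsilon$, we have $z\in\Omega$ and $W_\varepsilon(g(z))\le W(z)=W_\varepsilon(z)$. We then restart it from $g(z)$. Between restarts, measurable selection gives
$$\frac{dt}{d\sigma}=\chi,\qquad\frac{d\ell}{d\sigma}=\chi e^{-\lambda t}K(z,u),\qquad\frac{dz}{d\sigma}=\chi f(z,u)+(1-\chi)\mathbf e_w ,$$
where $0\le\chi\le1$, and $\chi=1$ unless $y=0$ and $|w|\le\varepsilon$. This is a graph completion in the sense of [8].

While $z$ stays in $\mathcal N$, the integral $\int(1-\chi)\,d\sigma$ is bounded by the change in $w$ plus $Ct$. Restarts are at least $c\varepsilon$ apart in $t$. Also, $\max\{\omega(w),\varepsilon\}$ changes at rate at most $C\chi$ and is preserved at restarts.

We can therefore use $t$ as the parameter and obtain an $\varepsilon$-trajectory. By Lemma 1, and because $z_0\notin A$, it stays in $\mathcal N$ for a time independent of small $\varepsilon$. On that interval $\Psi_{W_\varepsilon}\le W(z_0)$. Let $\varepsilon\to0$, using Lemma 1, (2.4) and $W=W\circ g$. □

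**Lemma 5:** Assume $(A_1)$–$(A_3)$. If $W$ is a subsolution and $z$ is a tame trajectory in $\Omega$, then $\Psi_W(z,t)$ is nondecreasing for $t\le t_\Gamma$.

**(Proof of lemma)** A continuous function that is locally nondecreasing outside a countable set is nondecreasing. It is therefore enough to consider an interval $[t_1,t_2]\subset[0,t_\Gamma)$ on which either $y>0$, or $z\in G$ and $a\le-c$ almost everywhere.

Replace $u$ by its averages $u_N$ over $N$ equal subintervals. In the first case, let $z_N$ solve $\dot z=f(z,u_N)$ from $z(t_1)$. In the second, let it solve $\dot x=F(x,0,0,u_N)$ with $y=w=0$. Then $z_N\to z$ uniformly, and the costs converge. For large $N$, the curve $z_N$ avoids $\Gamma$ and is a trajectory, since $y_N>0$ or $a(z_N,u_N)\le-c/2$, respectively.

It is also the only trajectory from $z(t_1)$ with control $u_N$. This is clear in the first case. In the second, suppose that another trajectory agrees with it up to some time. Just after that time the control is a constant $\bar u$. Along the other trajectory, put $\gamma(t)=-a(x(t),0,0,\bar u)$. This function is Lipschitz and locally bounded below by a positive constant, and $|a+\gamma|\le C(|w|+y)$. By (2.5),
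$$\dot Q\le C\omega(w)\big(\omega(w)+y\big)+Cy\le CQ .$$
So $Q$ remains zero, and the two trajectories continue to agree.

Lemma 4, part 2), therefore applies to $z_N$. Letting $N\to\infty$ gives $\Psi_W(z,t_1)\le\Psi_W(z,t_2)$. □

Part 1) of the theorem follows from Lemma 4 on letting $t\to t_\Gamma$.

For part 2), take any trajectory $z$ from $z_0$. By Theorem 2, it is the limit on $[0,T]$ of tame trajectories $z_n$ from the same point. Lemma 5 and (3.4) give
$$W(z_0)\le\limsup_n\Psi_W(z_n,\theta_n)\le\Psi_W(z,T\wedge t_\Gamma)+2\|W\|_\infty e^{-\lambda T}.$$
The right side tends to $J(z)$ as $T\to\infty$. Hence $W\le V$. The last assertions of the theorem now follow from Theorems 3 and 5. □

*Remark 3.* The QVI selects the value function that admits reverse chatter. Take $m=0$, $\Gamma=\emptyset$, $K=\max\{1-|y|,0\}$ and $a=u\in[a_-,a_+]$, where $\rho^2a_-<a_+<0$. By the proof of Lemma 5, every piecewise constant control leaves a resting ball at rest, at cost $1/\lambda$. The growing bounces of Lemma 3 cost strictly less. So the infimum over piecewise constant controls differs from $V$ and is not a solution of (4.2).

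The same construction gives information when $(A_4)$ fails.

**Corollary:** Assume $(A_1)$, $(A_2)$ and $\Gamma=\emptyset$. Suppose that some $u_0\in U$ satisfies $a_-<a(\cdot,u_0)<a_+$ on $\Omega\cap G$. For $0<\sigma\le1$, let $V_\sigma$ be the value function with control set $(1-\sigma)u_0+\sigma U$. Let $\mathfrak m$ be a finite Borel measure with support $\Omega$.

Then, for all but countably many $\sigma$, the function $V_\sigma$ is continuous at $\mathfrak m$-almost every point, and every solution of the corresponding QVI equals $V_\sigma$ almost everywhere. In particular, that QVI has at most one solution.

**(Proof)** As $\sigma$ increases, $a_-$ strictly decreases and $a_+$ strictly increases. Let $\sigma'<\sigma$. A grazing point that violates $(A_4)$ for $\sigma'$ is therefore of type (III) for $\sigma$. Each local step of Theorem 2 can thus be made in one of the two systems. So every $\sigma'$-trajectory is a limit of tame $\sigma$-trajectories, from any sequence of initial points converging to its own.

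The proofs of Theorems 3 and 6 now give
$$V_\sigma(z)\le\liminf_{z'\to z}V_\sigma(z')\le\limsup_{z'\to z}V_\sigma(z')\le V_{\sigma'}(z),\qquad V_\sigma\le W\le V_{\sigma'},$$
for every solution $W$ of the QVI with parameter $\sigma$.

The monotone function $\sigma\mapsto\int V_\sigma\,d\mathfrak m$ has at most countably many discontinuities. At any other $\sigma$ we have $V_{\sigma'}\downarrow V_\sigma$ almost everywhere as $\sigma'\uparrow\sigma$. The assertions follow. □

## 6. Sharpness of the grazing condition

**Theorem 7:** Let $0<\rho<1$. Let $a_-\le a_+$ be numbers such that $a_-=0$, or $a_-<0$ and $a_+=\rho^2a_-$. There is a problem with $\Omega=X$, $\Gamma=\emptyset$ and globally Lipschitz data satisfying $(A_1)$–$(A_3)$, with the following properties. Its extreme normal accelerations at the origin are $a_\pm$, its value function is discontinuous at the origin, and (4.2) has no solution. If $a_-=0$, the data can be chosen of class $C^\infty$.

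**(Proof)** As in the examples of [3, 7, 16], we use stages $j\ge j_0$ that accumulate at time zero. They are placed end to end, with stage $j+1$ immediately before stage $j$.

In both constructions $u\in[0,1]$. One coordinate of $x$ is the time $t$, and another coordinate $\xi$ is nondecreasing. The running cost is $K=\xi^2/(1+\xi^2)$. A reference trajectory from the origin has $\xi\equiv0$, so $V(0)=0$.

Put $\varepsilon_j=2^{-j^2}$. Consider any trajectory that starts with $\xi>0$ and all other coordinates zero. We shall prove, for large $j$, that
$$\xi\ge\varepsilon_{j+1}\text{ at the start of stage }j\quad\Longrightarrow\quad\xi\ge\varepsilon_j\text{ at its end.} \tag{6.1}$$
It follows that $\xi\ge\varepsilon_{j_0}$ after the last stage, however small $\xi(0)$ is. Hence $V\ge c_0>0$ at these initial points, and $V$ is discontinuous at the origin.

To prove (6.1), suppose that $\varepsilon_{j+1}\le\xi<\varepsilon:=\varepsilon_j$ throughout stage $j$. The positive constants $c,C$ below do not depend on $j$ or $j_0$.

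**Case 1: $a_-=0$.** Take
$$\dot\xi=u+y,\qquad a=a_+u+\xi-\gamma(t).$$
Stage $j$ consists of three gaps of length $l=2^{-j}$, separated by two windows of length $l^8$. The function $\gamma$ vanishes outside the windows. On each window it is a rescaled copy of a fixed smooth bump, positive in the interior, with integral $\varepsilon l^{-3}$. Then $\gamma\in C^\infty(\mathbb R)$. The reference trajectory has $u=y=w=\xi=0$.

Over the stage, $\int(u+y)\le\varepsilon$. On a gap, $y$ is convex and nonnegative, so $|w|\le8\varepsilon l^{-2}$ at its midpoint. Also $\int|a|\le C\varepsilon$ over the gap. Lemma 1 and the inequality $|w|\le\omega(w)/\rho$ give $|w|\le C\varepsilon l^{-2}$ on each closed gap.

If $y$ had no zero in a closed window, $w$ would change across it by $-\varepsilon l^{-3}+O(\varepsilon)$. This is impossible for large $j$. So $y$ vanishes somewhere in each window. Since $|w|\le C\varepsilon l^{-3}$ on the windows, we get $y\le C\varepsilon l^5$ at both ends of the middle gap.

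On that gap $\ddot y\ge\varepsilon_{j+1}=\varepsilon l^2/2$ in the sense of distributions. At its midpoint, therefore,
$$y\le C\varepsilon l^5-\varepsilon l^4/16<0$$
for large $j$. This contradiction proves (6.1).

**Case 2: $a_-<0$ and $a_+=\rho^2a_-$.** After scaling $y$ and $w$, we may assume $a_-=-1$. Put $r=2^{-6j}$ and $n=2^{5j}$.

A *neutral* flight has acceleration $-\rho^2$ while rising and $-1$ while falling. The next launch speed then equals its own. A *growing* flight instead has acceleration $-\rho^22^{-12/n}$ while rising, and multiplies the launch speed by $2^{6/n}$.

Stage $j$ consists of $3n$ neutral flights with launch speed $r$, followed by $n$ growing flights. Its length is comparable to $2^{-j}$. After the last stage, continue with neutral flights forever. This defines a scalar trajectory $(y^*,w^*)$ from rest. Let $\zeta^*$ be the integral of its acceleration, and extend these functions by zero to $t<0$.

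Let $I_j$ be the interval occupied by the middle $n$ neutral flights of stage $j$. Let $\gamma(t)$ be the distance from $t$ to $(-\infty,0]\cup\bigcup_jI_j$, truncated at $1$. With $x=(t,\zeta,\xi)$, take
$$a=-1+\big(1-\rho^2+\gamma(t)-\xi\big)u,\qquad\dot\zeta=a,$$
$$\dot\xi=|y-y^*(t)|+|\omega(w)-\omega(w^*(t))|+|\zeta-\zeta^*(t)| .$$
These data are Lipschitz. The growing flights need an extra acceleration $O(1/n)$, while $\gamma\ge c2^{-j}$ on them. For large $j_0$, the reference is therefore a trajectory with $\xi\equiv0$.

Each term of $\dot\xi$ is uniformly Lipschitz in time on stage $j$ and has integral at most $\varepsilon$. Each is therefore $O(\sqrt\varepsilon)$, which is smaller than any fixed power of $r$ for large $j$.

In $I_j$, every zero of $y$ then lies within $C\sqrt\varepsilon/r$ of an impact of $y^*$. The launch speed there is $r+o(r)$, so the next flight lasts at least $cr$. Thus there is at most one zero near each reference impact. There is also at least one. Otherwise $y$ would be concave near that impact, whereas the second difference of $y^*$ with step $r^2$ is at least $cr^3$.

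Number the reference impacts interior to $I_j$ by $k=1,\dots,n-1$. Let $v_k$ be the corresponding launch speeds of $y$. On $I_j$ we have $-1\le a\le-\rho^2-\varepsilon_{j+1}$. Hence
$$v_{k+1}\le\frac{\rho\,v_k}{\sqrt{\rho^2+\varepsilon_{j+1}}}\le v_k-cr\varepsilon_{j+1}. \tag{6.2}$$

Consider the middle third of the reference ascent that follows impact $k$. Both $w$ and $w^*$ are positive there. Since $w-\zeta$ is the accumulated impulse, on this interval
$$\omega(w)-\omega(w^*)-(\zeta-\zeta^*)=(1+1/\rho)S_k,\qquad S_k=S_0+\sum_{i\le k}(v_i-r),$$
for some constant $S_0$. These intervals have length comparable to $r$. Integrating over them gives $r\sum_k|S_k|\le C\varepsilon$.

By (6.2), the second differences of $S_k$ are at most $-cr\varepsilon_{j+1}$. With $d=n/4$, it follows that
$$2S_k-S_{k-d}-S_{k+d}\ge cr\varepsilon_{j+1}d^2\qquad(d<k\le2d).$$
Summing over $k$ gives $\sum_k|S_k|\ge cr\varepsilon_{j+1}n^3$. Therefore
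$$2^{j-1}=r^2n^3\,\varepsilon_{j+1}/\varepsilon_j\le C,$$
which is false for large $j$. This proves (6.1).

**Absence of solutions.** Suppose that $W$ solves (4.2). By Theorem 6, part 1), and continuity, $W(0)\ge c_0$.

On the other hand, $\Psi_W$ is nondecreasing along the reference trajectory. In Case 2 this follows from Lemma 5, since the reference is tame. In Case 1, Lemma 5 applies inside the windows. On a gap, Gronwall's inequality for $\xi+y+\omega(w)$ shows that the reference is the only trajectory with $u=0$ from any of its points. So Lemma 4, part 2), applies there, and continuity joins the pieces.

The running cost vanishes along the reference. Hence $W(0)\le e^{-\lambda t}\|W\|_\infty$ for all $t$, which contradicts $W(0)\ge c_0$. □

*Remark 4.* We do not know whether the example in Case 2 can be made smooth.

## References

[1] Y. Achdou, State constrained optimal control problems with control on the acceleration. Applications to kinetic mean field games, arXiv:2510.07332.

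[2] B. Altın and R. G. Sanfelice, Regularity of optimal solutions and the optimal cost for hybrid dynamical systems via reachability analysis, arXiv:2112.10891.

[3] P. Ballard, The dynamics of discrete mechanical systems with perfect unilateral constraints, Arch. Ration. Mech. Anal. 154 (2000), 199–274.

[4] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[5] G. Barles, S. Dharmatti and M. Ramaswamy, Unbounded viscosity solutions of hybrid control systems, ESAIM Control Optim. Calc. Var. 16 (2010), 176–193; arXiv:0802.1988.

[6] M. S. Branicky, V. S. Borkar and S. K. Mitter, A unified framework for hybrid control: model and optimal control theory, IEEE Trans. Automat. Control 43 (1998), 31–45.

[7] Aldo Bressan, Incompatibilità dei teoremi di esistenza e di unicità del moto per un tipo molto comune e regolare di sistemi meccanici, Ann. Scuola Norm. Sup. Pisa (3) 14 (1960), 333–348.

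[8] Alberto Bressan and F. Rampazzo, On differential systems with vector-valued impulsive controls, Boll. Un. Mat. Ital. B (7) 2 (1988), 641–656.

[9] W. Clark and M. Oprea, Optimality of Zeno executions in hybrid systems, arXiv:2210.01056.

[10] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[11] S. Dharmatti and M. Ramaswamy, Hybrid control systems and viscosity solutions, SIAM J. Control Optim. 44 (2005), 1259–1288.

[12] M.-S. Ho, K.-N. O and C.-J. Hwang, The continuity and uniqueness of the value function of the hybrid optimal control problem with reach time to a target set, arXiv:1608.00828.

[13] P.-L. Lions, Neumann type boundary conditions for Hamilton–Jacobi equations, Duke Math. J. 52 (1985), 793–820.

[14] A. Nordmark, H. Dankowicz and A. R. Champneys, Friction-induced reverse chatter in rigid-body mechanisms with impacts, IMA J. Appl. Math. 76 (2011), 85–119.

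[15] L. Paoli, Problèmes de vibro-impact : étude de la dépendance par rapport aux données, C. R. Acad. Sci. Paris, Ser. I 339 (2004), 27–32.

[16] M. Schatzman, A class of nonlinear differential equations of second order in time, Nonlinear Anal. 2 (1978), 355–373.

[17] H. M. Soner, Optimal control with state-space constraint I, SIAM J. Control Optim. 24 (1986), 552–561.

[18] F. Tedone and M. Palladino, Hamilton–Jacobi–Bellman equation for control systems with friction, arXiv:1909.08380.
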